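\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{mathrsfs}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lvert #1\rvert}
\DeclareMathOperator{\dCov}{dCov}
\DeclareMathOperator{\var}{var}

\title[Maximum distance covariance by single centering]{The maximum distance covariance of bounded random vectors by single centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of \c{C}amk{\i}ran's theorem that the largest distance covariance of two random vectors whose supports have diameters at most $\cA$ and $\cB$ is $\frac12\sqrt{\cA\cB}$. Squared distance covariance is written as the expected product of two distances, each centered only once, and both the bound and its attainment are read off from this product. Neither distance variances nor the inequality comparing them with distance covariance are needed. When $\cA$ and $\cB$ are positive, the argument also identifies all maximizers.
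\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Distance covariance was introduced by Sz\'ekely, Rizzo, and Bakirov \cite{SRB07} as a measure of dependence that vanishes only under independence. For random vectors $X$ in $\mathbb{R}^N$ and $Y$ in $\mathbb{R}^M$ with finite first moments, $\dCov(X,Y)$ is a weighted $L^2$-distance between their joint characteristic function and the product of the marginal ones.

Suppose that the supports of $X$ and $Y$ have diameters at most $\cA$ and $\cB$. Proposition~2.3 of Lyons \cite{Lyo13} gives $\dCov(X,Y)\leq\sqrt{\cA\cB}$ by way of the inequality
\begin{equation}
\label{ineq:reduction}
    \dCov^2(X,Y)\leq\dCov(X,X)\dCov(Y,Y).
\end{equation}
Edelmann, Richards, and Vogel \cite{ERV20} bounded the distance variance $\dCov^2(X,X)$ by the sum of the variances of the coordinates of $X$. For real-valued $X$ and $Y$ this gains a factor of $1/2$, by \eqref{ineq:reduction} and Popoviciu's variance inequality \cite{Pop35}. \c{C}amk{\i}ran \cite[Theorem~1.1]{Cam23} obtained the following sharp result in all dimensions.

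\begin{theorem}[\c{C}amk{\i}ran]
\label{thm:main}
Fix $N,M\geq1$ and $\cA,\cB\geq0$. Denote by $\mathscr{C}(\cA,\cB)$ the collection of random pairs $(X,Y)$ in $\mathbb{R}^N\times\mathbb{R}^M$ for which the supports of $X$ and $Y$ have diameters at most $\cA$ and $\cB$ respectively. Then
\[
    \max_{(X,Y)\in\mathscr{C}(\cA,\cB)}\dCov(X,Y)=\frac12\sqrt{\cA\cB}.
\]
\end{theorem}

The proof in \cite{Cam23}, the only earlier one known to us, reaches the upper bound in three stages. It quotes \eqref{ineq:reduction} to pass to distance variances. It shows that two distances sharing an endpoint are nonnegatively correlated, and deduces that $\dCov^2(X,X)\leq\var(\norm{X-X'})$ for an independent copy $X'$ of $X$. It then applies Popoviciu's inequality.

The proof in Section~\ref{sec:proof} dispenses with the first two stages. Multiplying out two binomials shows that $\dCov^2(X,Y)=\E[UV]$, where each of $U$ and $V$ is a distance minus its conditional mean given one endpoint. A mean is at least as good a center as the midpoint of the range, so $\E[UV]\leq(\cA/2)(\cB/2)$. For a fair coin, $UV$ is identically equal to this bound. Section~\ref{sec:maximizers}, which is not needed for the theorem, describes the cases of equality.

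The idea of centering the two distances once, at opposite endpoints, appears in the work of Shen, Priebe, and Vogelstein on local distance correlation. Our formula for $\dCov^2(X,Y)$ is the maximal-scale case of \cite[Theorems~1 and~2]{SPV20} with two variables integrated out. Those results are stated for continuous distributions, and we verify the formula directly. Comparing the mean with the midpoint is the usual proof of Popoviciu's inequality, and the extremal example is that of \cite{Cam23}. Our contribution is the observation that single centering leads straight to the sharp constant.

Throughout, $X$ and $Y$ are bounded, $\norm{\cdot}$ is the Euclidean norm, and $(X',Y')$ and $(X'',Y'')$ are copies of $(X,Y)$, the three pairs being independent.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The only fact about distance covariance that we quote is the standard moment formula \cite[Remark~3]{SRB07}, which is valid whenever $X$ and $Y$ have finite second moments and is also the starting point of \cite{Cam23}:
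\begin{multline}
\label{eq:moments}
    \dCov^2(X,Y)=\E[\norm{X-X'}\norm{Y-Y'}]+\E[\norm{X-X'}]\,\E[\norm{Y-Y'}]\\
    -2\,\E[\norm{X-X'}\norm{Y-Y''}].
\end{multline}
Define the mean distances $a(x):=\E[\norm{x-X}]$ and $b(y):=\E[\norm{y-Y}]$, and put
\[
    U:=\norm{X-X'}-a(X),\qquad V:=\norm{Y-Y'}-b(Y').
\]
Note that $U$ is centered at the unprimed endpoint and $V$ at the primed one.

\begin{lemma}
\label{lem:bound}
Every $(X,Y)\in\mathscr{C}(\cA,\cB)$ satisfies $\dCov^2(X,Y)=\E[UV]\leq\cA\cB/4$.
\end{lemma}

\begin{proof}
Multiply out $\E[UV]$. Since $X$ and $Y'$ are independent, the two terms with a plus sign are the first two terms of \eqref{eq:moments}. The two with a minus sign are
\[
    \E[a(X)\norm{Y-Y'}]=\E[\norm{X-X''}\norm{Y-Y'}]
\]
and
\[
    \E[\norm{X-X'}\,b(Y')]=\E[\norm{X'-X}\norm{Y'-Y''}],
\]
and relabeling the copies turns each into $\E[\norm{X-X'}\norm{Y-Y''}]$. Thus $\E[UV]=\dCov^2(X,Y)$.

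Given $X$, the distance $\norm{X-X'}$ has mean $a(X)$ and lies in $[0,\cA]$ a.s., so
\begin{equation}
\label{ineq:midpoint}
    \E[U^2]=\E\bigl[(\norm{X-X'}-\cA/2)^2\bigr]-\E\bigl[(a(X)-\cA/2)^2\bigr]\leq\cA^2/4.
\end{equation}
Conditioning on $Y'$ gives $\E[V^2]\leq\cB^2/4$ in the same way. Hence $\E[UV]\leq\cA\cB/4$ by the ordinary Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lem:attainment}
Let $\xi$ be uniform on $\{0,1\}$, and let $x\in\mathbb{R}^N$ and $y\in\mathbb{R}^M$ have norms $\cA$ and $\cB$. Then $(X,Y)=(\xi x,\xi y)$ satisfies $\dCov^2(X,Y)=\cA\cB/4$.
\end{lemma}

\begin{proof}
Here $a(X)=\cA/2$ and $b(Y')=\cB/2$, so
\[
    UV=\cA\cB\,\bigl(\norm{\xi-\xi'}-\tfrac12\bigr)^2=\cA\cB/4.
    \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair in Lemma~\ref{lem:attainment} belongs to $\mathscr{C}(\cA,\cB)$ and attains the bound of Lemma~\ref{lem:bound}. Take square roots.
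\end{proof}

\section{Maximizing distributions}
\label{sec:maximizers}

In \cite{Cam23} the conditions for equality are expressed through the two distance variances and the distance correlation. The identity in \eqref{ineq:midpoint} describes the maximizing distributions themselves.

\begin{proposition}
\label{prop:maximizers}
Let $\cA,\cB>0$. A pair $(X,Y)\in\mathscr{C}(\cA,\cB)$ attains the maximum in Theorem~\ref{thm:main} if and only if it is uniformly distributed on two points $(x_1,y_1)$ and $(x_2,y_2)$ with $\norm{x_1-x_2}=\cA$ and $\norm{y_1-y_2}=\cB$.
\end{proposition}

\begin{proof}
Such a distribution is a translate of one in Lemma~\ref{lem:attainment}, and translations leave \eqref{eq:moments} unchanged.

Conversely, suppose that $\E[UV]=\cA\cB/4$. This forces $\E[U^2]=\cA^2/4$ and $\E[V^2]=\cB^2/4$. By \eqref{ineq:midpoint}, we then have $\norm{X-X'}\in\{0,\cA\}$ and $a(X)=\cA/2$ a.s., whence $\Pr(X'=X\mid X)=1/2$ a.s. The law of $X$ therefore consists of two atoms of mass $1/2$ at distance $\cA$. The same holds for $Y$ with distance $\cB$. Finally
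\[
    \E\biggl[\biggl(\frac{\norm{X-X'}}{\cA}-\frac{\norm{Y-Y'}}{\cB}\biggr)^{2}\biggr]
    =\E\biggl[\biggl(\frac{U}{\cA}-\frac{V}{\cB}\biggr)^{2}\biggr]
    =\frac14-\frac12+\frac14=0.
\]
So two atoms of the joint law agree in their first components exactly when they agree in their second, and the joint law has the stated form.
\end{proof}

\section{Concluding remarks}
\label{sec:concluding-remarks}

The choice of endpoints is what makes the proof work. Centering both distances at the same endpoint would produce the term $\E[a(X)b(Y)]$ where \eqref{eq:moments} requires a product of expectations. Centering each at both endpoints, as is customary, does give \eqref{eq:moments}, but the product has sixteen terms and the second moments of its factors are distance variances, which still have to be estimated. With opposite endpoints there are four terms, and the second moments are averages of ordinary variances.

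Once \eqref{eq:moments} is given, the proof of Lemma~\ref{lem:bound} uses only the symmetry and the ranges of the two distances. If these distances are replaced by symmetric measurable kernels with values in $[0,\cA]$ and $[0,\cB]$, the same lines bound the absolute value of the right-hand side of \eqref{eq:moments} by $\cA\cB/4$. This includes the extension of the bound to metric spaces noted in \cite{Cam23}.

\end{document}
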